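# On the Implicit Bias of Adam in High Dimension: a Modified Loss and the Statistical Cost of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward error analysis suggests that Adam rewards a large one-norm of the gradient when its second moment has a longer memory than its first, and that this harms generalization. The known error bounds, however, deteriorate as the dimension grows and as the stability constant $\varepsilon$ vanishes, and they have no statistical consequence. For a class of high-dimensional losses, we prove that full-batch Adam follows the sign gradient flow of a single modified loss, with constants independent of the dimension, of $\varepsilon$ and of the momentum parameters. The coefficient of the one-norm exceeds the previously identified one by an unbounded logarithmic factor, which comes from gradient components that change sign. We then prove that second-moment memory harms generalization. In a Gaussian regression with one dominant feature, we find the order of Adam's excess risk as a function of its memory length. With $N$ samples and $p$ nuisance features, the risk grows almost linearly in the memory, from $N/p$, the rate of gradient descent, to $1/\log^2(p/N)$.

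## 1. Introduction

Backward error analysis explains a discrete optimizer by finding a differential equation that it follows closely. For gradient descent (GD) with step size $h$ on a loss $E$, the answer is gradient flow on $E+(h/4)\|\nabla E\|^2$ (Barrett & Dherin, 2021). Heavy-ball momentum strengthens this penalty (Ghosh et al., 2023).

Cattaneo, Klusowski and Shigida (2024) carried out the analysis for Adam with momentum parameters $\beta$ and $\rho$. For full batches, and gradient components much larger than $\sqrt\varepsilon$, their equation becomes
$$
\dot\theta_j=-\frac{\nabla_j\big(E-h(\tau_\rho-\tau_\beta)\|\nabla E\|_1\big)}{|\nabla_jE|},\qquad \tau_\beta=\frac{\beta}{1-\beta},\quad \tau_\rho=\frac{\rho}{1-\rho}.\tag{1}
$$
They interpreted the usual case $\rho>\beta$ as anti-regularization, and observed that test accuracy falls as $\rho$ increases.

Two questions remain. The first is what (1) means for a large model. It is not the sign gradient flow of the corrected loss, because the denominator contains the original one. It is also singular whenever a gradient component vanishes, and in a large model some components change sign at every step. Those authors point out that their error constant diverges as $\varepsilon\to0$. The second question is whether increasing $\rho$ provably produces a worse predictor. Our contributions address both.

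- In Theorem 3.3, we show that Adam follows the sign gradient flow of a modified loss, uniformly in the dimension and in $\varepsilon,\beta,\rho$. The coefficient in (1) must be multiplied by a logarithm.
- In Proposition 4.1, we show that this logarithm is necessary. In a random feature model, it governs both the gradient one-norm and the denoising error at a given training loss.
- In Theorem 5.1, we allow the memory to be longer than the time needed to fit the data. We obtain matching upper and lower bounds on the excess risk. Changing $\rho$ alone turns a polynomial rate into a logarithmic one.

### 1.1. Related Work

**Backward error analysis of Adam.** Cattaneo & Shigida (2025, 2026) extend (1) to general optimizers with memory and to mini-batch noise. Their $O(h^2)$ bounds hold for a fixed loss and fixed $\varepsilon$. Fernández-Hernández et al. (2026) observe that, while no gradient component vanishes, unequal memories act through the logarithmic derivative of the gradient magnitude. That observation is our starting point, and we determine what happens across the zeros. Orvieto & Gower (2025) study the choice $\beta=\rho$.

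**Other limits of Adam.** Ma et al. (2022) obtain the sign gradient flow as $h\to0$. Barakat & Bianchi (2021) let the memory grow like $1/h$, as we do in Section 5. Yang & Littwin (2023) compute infinite-width limits for a fixed number of steps. Cohen et al. (2025), Li et al. (2025) and Zhang et al. (2026) describe sharpness reduction caused by oscillations or noise, which are different regimes from ours.

**Generalization of adaptive methods.** Wilson et al. (2017) and Zou et al. (2023) construct problems on which Adam generalizes poorly because it resembles sign descent. These arguments do not separate one value of $\rho$ from another. Shah et al. (2020) and Amari et al. (2021) study preconditioned interpolators, and Bartlett et al. (2020) study the minimum-norm one. Closest to Section 5, Gronich & Vardi (2026) show that large early gradients can freeze Adam's preconditioner and determine its limiting direction in classification. The same mechanism operates in our regression problem, where we quantify its effect on the risk.

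### 1.2. Notation

Scalar functions act on vectors componentwise, and $\|\cdot\|$ is the Euclidean norm. We write
$$
\phi(x)=\frac{x}{\sqrt{x^2+\varepsilon}},\qquad \|v\|_{1,\varepsilon}=\sum_j\sqrt{v_j^2+\varepsilon}.
$$
For $\mu\in[0,1)$, the bias-corrected average of a sequence is
$$
(\mathsf A_\mu x)^{(n)}=\frac1{Z_{\mu,n}}\sum_{i=0}^n\mu^ix^{(n-i)},\qquad Z_{\mu,n}=\sum_{i=0}^n\mu^i .
$$

**Definition 1.1** (Adam; Kingma & Ba, 2015). Given $h,\varepsilon>0$, $\beta\in[0,1)$ and $\rho\in(0,1)$, full-batch Adam is the iteration
$$
g^{(n)}=\nabla E(\theta^{(n)}),\qquad u^{(n)}=\frac{(\mathsf A_\beta g)^{(n)}}{\sqrt{(\mathsf A_\rho g^2)^{(n)}+\varepsilon}},\qquad \theta^{(n+1)}=\theta^{(n)}-hu^{(n)}.
$$
Its *memory length*, in the time variable $t=nh$, is $\kappa=h/(1-\rho)$.

## 2. Implicit Bias in High Dimension: an Informal Summary

Along the sign gradient flow, $\dot g_j=-\nabla_j\|\nabla E\|_1$. So to first order, (1) says
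$$
\dot\theta_j=-\operatorname{sign}g_j-h(\tau_\rho-\tau_\beta)\,\frac{\dot g_j}{|g_j|}.
$$
Away from zeros of $g_j$, the correction is a total derivative and does not accumulate. Across a zero, its integral diverges logarithmically, until it is cut off at $|g_j|\approx\kappa+\sqrt\varepsilon$. A sign change therefore displaces $\theta_j$ by about $2|\Delta|$, where
$$
\Delta:=h(\tau_\rho-\tau_\beta)\log\frac1\ell,\qquad \ell:=\kappa+\sqrt\varepsilon.\tag{2}
$$
The displacement is the same as if the coordinate had reversed direction a time $\Delta$ early.

When no single coordinate has much influence on the gradient, these anticipations combine into the flow
$$
\dot{\tilde\theta}=-\phi\big(\nabla\widetilde E(\tilde\theta)\big),\qquad \widetilde E=E-\Delta\,\|\nabla E\|_{1,\varepsilon}.\tag{3}
$$
Up to $O(\Delta^2)$, the gradient $\nabla\widetilde E(\theta)$ equals $\nabla E\big(\theta-\Delta\phi(\nabla E(\theta))\big)$. This is the gradient used by $\ell_\infty$ sharpness-aware minimization (Foret et al., 2021), with radius $-\Delta$.

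| Momentum parameters | Coordinates reverse | $\lVert\nabla E\rVert_1$ is |
|---|---|---|
| $\rho>\beta$ | early | rewarded |
| $\rho=\beta$ | on time, to leading order | unaffected, to leading order |
| $\rho<\beta$ | late | penalized |

Coordinates with small gradients also matter when the memory is long. Features that are nearly uncorrelated with the initial residual accumulate a small second moment, and so keep a large effective step size. They later absorb a disproportionate share of the label noise. Section 5 computes the resulting risk.

## 3. Main Result: a Modified Loss, Uniformly in the Dimension and in $\varepsilon$

Fix a family of nonempty *blocks* $B\subset\{1,\dots,p\}$ covering all coordinates, such as the rows and columns of the weight matrices. Put
$$
\|v\|_*=\max_B\frac1{|B|}\sum_{j\in B}|v_j|.
$$
Fix a horizon $T$ and constants $M,K\ge1$. Let $\Theta=\{\theta:\|\theta-\theta^{(0)}\|_*\le5T+1\}$.

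**Assumption 3.1** (spread curvature). The loss is $C^3$, and for all $\theta\in\Theta$ and all $v$,
$$
\|\nabla E(\theta)\|_\infty\le M,\qquad \|\nabla^2E(\theta)v\|_\infty\le M\|v\|_*,\qquad \|\nabla^3E(\theta)[v,v]\|_\infty\le M\|v\|_\infty^2 .
$$

**Assumption 3.2** (few small components). For every $n\le T/h$ with $\theta^{(n)}\in\Theta$, every block $B$ and every $x\ge h$,
$$
\#\{j\in B:|g_j^{(n)}|\le x\}\le Kx|B|.
$$

Individual components may vanish, change sign repeatedly or be tangent to zero. Multiplying $E$ and $\sqrt\varepsilon$ by the same constant does not change Adam, so we normalize losses to have gradient components of order one.

**Theorem 3.3.** *There are $\kappa_0,C>0$, depending only on $M,K,T$, with the following property. Suppose Assumptions 3.1 and 3.2 hold, $\beta^3\le\rho^2$, $\kappa\le\kappa_0$ and $0<\varepsilon\le1/16$. Let $\tilde\theta$ solve (3) with $\tilde\theta(0)=\theta^{(0)}$. Then*
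$$
\max_{n\le T/h}\big\|\theta^{(n)}-\tilde\theta(nh)\big\|_*\le C\kappa .
$$
*If Assumption 3.2 holds only up to an earlier time, the bound holds up to that time.*

**Remark 3.4.** The condition $\beta^3\le\rho^2$ includes every pair $\beta\le\rho$ and a range of pairs with $\beta>\rho$. For fixed $\beta\ne\rho$ and $\varepsilon\le h^2$, the correction has order $h\log(1/h)$ and the error has order $h$. The theorem also allows $\beta,\rho\to1$ as $h\to0$.

*Derivation sketch.* Let $\psi(x)=\operatorname{arsinh}(x/\ell)$. We show that $u=\phi(g)+(\mathsf A_\beta-\mathsf A_\rho)\psi(g)$ up to an error whose average over each block is $O(\kappa)$. The second term telescopes in time, and $\psi(g)$ equals $\log(1/\ell)\phi(g)$ up to an error with bounded block averages. The total contribution of the second term is therefore a shift of $\phi(g)$ in time by $\Delta$. Appendix B gives the proof.

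We use the following uniform law of large numbers here and in Section 4. Over a uniformly bounded VC-subgraph class, the expected supremum of the deviation of an empirical mean of $d$ samples is $O(d^{-1/2})$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**Example 3.5** (two-layer networks). Let
$$
f(x)=\frac1m\sum_{k=1}^mc_k\tanh\big(\langle W_k,x\rangle/d\big),
$$
with fixed $c_k=\pm1$ and a trained matrix $W$ whose initial entries are bounded. Take $N$ inputs with bounded labels. Suppose the $d$ columns $a_v\in[-1,1]^N$ of the data matrix are i.i.d. with a bounded density. Let $r\in\mathbb R^N$ be the residual, let $E=(md/2)\|r\|^2$, and take the rows of $W$ as blocks. Then
$$
\partial E/\partial W_{kv}=c_k\big\langle a_v,\ r\odot\tanh'(z_k)\big\rangle,\qquad z_k=\frac1d\sum_vW_{kv}a_v .
$$
The map $W\mapsto z$ is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|_\infty$, which gives Assumption 3.1.

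If $W\in\Theta$ and $\|r\|\ge\alpha$, then $\|r\odot\tanh'(z_k)\|\ge c\alpha$. Components of size at most $x$ in row $k$ thus correspond to columns $a_v$ in a slab of width $O(x/\alpha)$. For $d\ge h^{-2}$, the uniform law over slabs gives Assumption 3.2 with probability $0.99$. Hence Theorem 3.3 applies to this nonconvex problem as long as $\|r\|\ge\alpha$, with constants independent of $m$ and $d$.

**Example 3.6** (deep networks). Consider any fixed number of layers $a\mapsto\tanh(Wa/d)$ of width $d$. Take bounded data and initial weights, a fixed bounded readout scaled by $1/d$, and a smooth loss multiplied by $d^2$. Use all rows and columns as blocks. The bilinear maps $(W,a)\mapsto Wa/d$ and $(W,a)\mapsto W^\top a/d$ have norm at most one from $\|\cdot\|_*\times\|\cdot\|_\infty$ to $\|\cdot\|_\infty$. Backpropagation composes them with smooth componentwise maps, so Assumption 3.1 holds with $M$ independent of $d$. Here Assumption 3.2 remains a condition on the observed gradients.

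## 4. Illustration: Random Features

Let $H$ be a positive definite $N\times N$ matrix, and let $a_j=H^{1/2}\omega_j$ with $\omega_j$ independent and uniform on the unit sphere. Consider
$$
E(\theta)=\frac p2\|r\|^2,\qquad r=\frac1p\sum_{j=1}^p\theta_ja_j-y,
$$
where $y\neq0$ is not an eigenvector of $H$. Start Adam at zero and stop it when first $\|r\|\le\alpha\|y\|$, for a fixed $\alpha\in(0,1)$.

**Proposition 4.1.** *Let $\beta^3\le\rho^2$, $\sqrt\varepsilon\le\kappa$ and $p\ge h^{-2}$, with $\kappa$ sufficiently small. With probability $0.99$, at the stopping time,*
$$
p^{-1}\|\nabla E\|_1=G_0+G_1\Delta+O(\kappa),\qquad G_1>0 .
$$
*Suppose further that $y=y^\circ+\xi$, where $\xi\ne0$ lies in the lowest eigenspace of $H$ and $y^\circ\neq0$ is orthogonal to that eigenspace. Then the fitted values $y+r$ satisfy*
$$
\|y+r-y^\circ\|^2=D_0+D_1\Delta+O(\kappa),\qquad D_1>0.
$$
*All constants depend only on $H,y,\alpha$.*

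To leading order, at equal training loss, both quantities increase with $\rho$ and decrease with $\beta$. In particular, the logarithm in (2) cannot be dropped.

*Proof.* Put $w=H^{1/2}r$, so that $g_j=\langle\omega_j,w\rangle$, and use a single block. Assumption 3.1 is immediate. The uniform law over slabs gives Assumption 3.2 while $\|r\|\ge\alpha\|y\|/2$. Let $c_N=\mathbb E|\langle\omega_1,e_1\rangle|$. Uniformly over $w$ bounded away from zero,
$$
\frac1p\sum_j\omega_j\phi(\langle\omega_j,w\rangle)=c_N\frac w{\|w\|}+O(\kappa).
$$
This follows from the uniform law for $\omega\mapsto\omega\operatorname{sign}\langle\omega,w\rangle$, the slab bound and $|\phi(x)-\operatorname{sign}x|\le\varepsilon/(x^2+\varepsilon)$. Applying it twice turns (3) into
$$
\dot w=-c_N\frac{Hw'}{\|w'\|}+O(\kappa),\qquad w'=w-\Delta c_N\frac{Hw}{\|w\|}.
$$
Along this flow $\|r\|$ decreases at a rate bounded below. By Theorem 3.3 and Grönwall's inequality, Adam's stopped residual is within $O(\kappa)$ of the stopped residual of this ODE with the error term removed.

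In an eigenbasis of $H$, with eigenvalues $\lambda_i$, that ODE gives
$$
r_i=-y_ie^{-\lambda_i\tau+\lambda_i^2b},\qquad \dot\tau=\frac{c_N}{\|w'\|},\qquad \dot b=\frac{\Delta c_N\dot\tau}{\|w\|}.
$$
At the stopping time, $b=b_0\Delta+O(\Delta^2)$ with $b_0>0$. Let $\tau_0$ and $m_k=\sum_i\lambda_i^kr_i^2$ be the stopped values for $\Delta=0$. The stopping constraint gives $\tau=\tau_0+bm_2/m_1+O(b^2)$. Hence
$$
\|w\|^2=m_1+2b\,(m_3-m_2^2/m_1)+O(b^2).
$$
The coefficient of $b$ is strictly positive by Cauchy–Schwarz, because $y$ is not an eigenvector. Since $p^{-1}\|\nabla E\|_1=c_N\|w\|+O(\kappa)$ and $\Delta^2=O(\kappa)$, the first claim follows.

For the second claim,
$$
\|r+\xi\|^2=\alpha^2\|y\|^2+\|\xi\|^2\big(1-2e^{-\lambda_{\min}\tau+\lambda_{\min}^2b}\big).
$$
Its derivative in $b$ along the constraint is positive at $b=0$, because $m_2/m_1>\lambda_{\min}$. ∎

## 5. Generalization: the Cost of Long Memory

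We observe $N$ independent samples with features and label
$$
(\lambda z,x_1,\dots,x_p),\qquad y=\theta^*\lambda z+\sigma\zeta,
$$
where $z,x_1,\dots,x_p,\zeta$ are independent standard Gaussians. The excess risk of $\theta=(\theta_0,\dots,\theta_p)$ is
$$
\mathcal R(\theta)=\lambda^2(\theta_0-\theta^*)^2+\sum_{j\ge1}\theta_j^2 .
$$
We take $\theta^*=\lambda^{-1/2}$ and let $\lambda\to\infty$ with the underlying Gaussian variables fixed. The signal is then strong and quickly learned.

Run Adam from zero on $E=\frac12\|X\theta-y\|^2$. Let $\hat\theta$ be the first iterate with $\|X\theta-y\|\le\alpha\sigma\sqrt N$. The tolerance $\alpha$ may be arbitrarily small.

Coordinates moving at unit speed need a time of order $\sigma\sqrt N/p$ to fit the noise. We measure the memory in this unit, and set
$$
\Lambda=\frac{h}{1-\rho}\cdot\frac{p}{\sigma\sqrt N},\qquad \Lambda_*=\min\Big\{\Lambda,\ \frac{p/N}{\log(p/N)}\Big\}.
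$$

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Fix $p\ge CN$, $\beta\in[0,1)$, $\kappa>0$ and $\alpha\in(0,1/4]$, and set $\rho=1-h/\kappa$. With probability at least $1-C/N$, the limit*
$$
\mathcal R_\infty=\lim_{\lambda\to\infty}\ \limsup_{h,\varepsilon\to0}\ \mathcal R(\hat\theta)
$$
*exists, is unchanged if $\limsup$ is replaced by $\liminf$, and satisfies*
$$
\mathcal R_\infty\ \ge\ c\,\sigma^2\,\frac Np\cdot\frac{1+\Lambda_*}{\log(2+\Lambda_*)} .
$$
*If $\Lambda=\Lambda_*$ and $p\le N^2/\log N$, then also*
$$
\mathcal R_\infty\ \le\ C\,\sigma^2\,\frac Np\cdot\frac{1+\Lambda}{\log(2+\Lambda)} .
$$

**Remark 5.2.** In the same limit and range of $p$, the minimum-norm interpolator found by GD has risk of order $\sigma^2N/p$ (Appendix D.5). Adam matches this when $\Lambda=O(1)$. For every $\Lambda\ge(p/N)/\log(p/N)$, its risk is at least $c\sigma^2/\log^2(p/N)$.

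For example, take $p=\lfloor N^{3/2}\rfloor$. Two runs with the same data, step size, $\beta$, $\varepsilon$ and stopping rule can have risks of order $\sigma^2N^{-1/2}$ and $\sigma^2/\log^2N$.

*Derivation sketch.* Let $\gamma_j\sim\mathcal N(0,1)$ be the inner product of feature column $j$ with the normalized signal column. After the signal is learned, the step size of coordinate $j$ is proportional to $1/|\gamma_j|$. This holds down to a cutoff $|\gamma_j|\approx\delta$, below which newer gradients dominate the second moment. The dynamics select $\delta\asymp1/(\Lambda\log\Lambda)$.

Each dyadic range of $|\gamma_j|$ above $\delta$ fits a comparable share of the noise, of order $1/\log\Lambda$. The last range contains only about $p\delta$ features. It therefore contributes $\sigma^2N/(p\delta\log^2\Lambda)$ to the risk. Appendices C and D give the proof.

## 6. Limitations and Future Directions

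All results concern full batches. The error in Theorem 3.3 is only logarithmically smaller than the correction. For a fixed loss and fixed $\varepsilon$, the equation of Cattaneo et al. (2024) is more accurate as $h\to0$. Assumption 3.2 fails near stationary points, and we have not proved it for deep networks with all layers trained.

Theorem 5.1 concerns one dominant feature and an iterated limit with $\beta$ fixed. For $\Lambda>\Lambda_*$ it gives only a lower bound. It would be useful to find the exact saturation level, and to learn how several dominant features or mini-batch noise change the dependence on $\Lambda$.

## A. Overview

Appendix B proves Theorem 3.3. Appendix C reduces the regression problem to a limiting ODE. Appendix D analyzes that ODE and proves Theorem 5.1. The two proofs are independent.

## B. Proof of Theorem 3.3

Constants in this section depend only on $M,K,T$. We write $O_*$ and $O_\infty$ for bounds in $\|\cdot\|_*$ and $\|\cdot\|_\infty$.

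Take $\kappa_0\le1/16$, so that $h\le\kappa\le\ell<1/e$. The condition $\beta^3\le\rho^2$ implies $1-\beta\ge\frac23(1-\rho)$. Hence $h/(1-\mu)\le\frac32\kappa$ for $\mu\in\{\beta,\rho\}$. In particular, $|\Delta|\le1$ and $\Delta^2\le C\kappa$.

### B.1. One Coordinate

Recall that $\psi(x)=\operatorname{arsinh}(x/\ell)$.

**Lemma B.1.** *Let $x^{(0)},\dots,x^{(n)}$ be real numbers with increments at most $Lh$ in absolute value, where $L\ge1$. Put $x=x^{(n)}$ and $u=\mathsf A_\beta x/\sqrt{\mathsf A_\rho x^2+\varepsilon}$, with all averages evaluated at $n$. Then*
$$
|u|\le4+8\sqrt{L\kappa/(|x|+h)},\tag{4}
$$
$$
\big|u-\phi(x)-(\mathsf A_\beta-\mathsf A_\rho)\psi(x)\big|\le C_L\Big(\frac{\kappa\ell}{x^2+\ell^2}+\sqrt{\frac{\kappa}{|x|+h}}\ \mathbf 1\{|x|\le12L\kappa\}\Big).\tag{5}
$$

*Proof of (4).* Drop $n$ from the subscript of $Z$. Since $\beta^2/\rho\le\sqrt\beta$ and $Z_{\sqrt\beta}\le2Z_\beta$, Cauchy–Schwarz gives
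$$
u^2\le\frac{Z_\rho Z_{\beta^2/\rho}}{Z_\beta^2}\le\frac{2\kappa}{hZ_\beta}.
$$
If $|x|\le LhZ_\beta$, this is at most $4L\kappa/(|x|+h)$.

Suppose $|x|>LhZ_\beta$. Since $\sum_{i\le n}i\beta^i\le Z_\beta^2$, we have $|\mathsf A_\beta x|\le|x|+LhZ_\beta\le2|x|$. Terms with lag at most $|x|/(2Lh)$ have absolute value at least $|x|/2$. Their total weight in $\mathsf A_\rho$ is at least $1-e^{-y}\ge y/(1+y)$, where $y=|x|/(2L\kappa)$. Thus $u^2\le16(1+2L\kappa/|x|)$, and (4) follows because $|x|\ge h$.

*Proof of (5).* Put $e^{(k)}=x^{(k)}-x$, $R=\sqrt{x^2+\varepsilon}$ and $R_\ell=\sqrt{x^2+\ell^2}$. Then $R\le R_\ell\le R+\kappa$. The lag has a geometric distribution conditioned to be at most $n$, so for $\mu\in\{\beta,\rho\}$,
$$
\mathsf A_\mu e^2\le9L^2\kappa^2,\qquad \mathsf A_\mu|e|^3\le C_L\kappa^3 .
$$

Suppose $R\ge12L\kappa$. We have $\mathsf A_\rho x^2+\varepsilon=R^2+2x\mathsf A_\rho e+\mathsf A_\rho e^2$, and the last two terms total at most $\frac9{16}R^2$ in absolute value. Expanding the square root,
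$$
u=\phi(x)+\frac{\mathsf A_\beta e}R-\frac{x^2\mathsf A_\rho e}{R^3}+O\Big(\frac{\kappa^2}{R^2}\Big)
=\phi(x)+\frac{(\mathsf A_\beta-\mathsf A_\rho)e}{R_\ell}+O\Big(\frac{\kappa\ell}{R_\ell^2}\Big).
$$
For every real $e$,
$$
|\psi(x+e)-\psi(x)-e/R_\ell|\le C\,(e^2+|e|^3/\ell)/R_\ell^2 .
$$
For $|e|\le R_\ell/2$ this is Taylor's theorem. For larger $|e|$, the left side is at most $2|e|/\ell$. Averaging this inequality proves (5) in the present case.

Suppose instead $R<12L\kappa$. Then $\kappa\ell/R_\ell^2$ is bounded below by a positive constant. Also $|(\mathsf A_\beta-\mathsf A_\rho)\psi(x)|\le6L\kappa/\ell\le6L$. So (5) follows from (4). ∎

### B.2. Averaging over a Block

Let $F\ge0$ be nonincreasing. Applying Assumption 3.2 to its level sets gives, for $\theta^{(n)}\in\Theta$,
$$
\big\|F(|g^{(n)}|)\big\|_*\le K\Big(hF(0)+\int_0^MF\Big).\tag{6}
$$

We claim that $\|u^{(n)}\|_*\le5$ for $n\le T/h$. If this holds before step $n$, the iterates through $n$ lie in $\Theta$. By Assumption 3.1, Lemma B.1 then applies to each gradient component with $L=5M$. Now (4) and (6) give $\|u^{(n)}\|_*\le4+C\sqrt\kappa$, which is at most $5$ for small $\kappa_0$. This proves the claim by induction.

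Write $s^{(n)}=\phi(g^{(n)})$ and $\psi^{(n)}=\psi(g^{(n)})$. By (5) and (6),
$$
u^{(n)}=s^{(n)}+\big((\mathsf A_\beta-\mathsf A_\rho)\psi\big)^{(n)}+O_*(\kappa).\tag{7}
$$

If $|y-x|\le a$, then
$$
|\phi(y)-\phi(x)|\le2\cdot\mathbf 1\{|x|\le2a\}+\min\{2,\ a\phi'(|x|/2)\}.
$$
Since $\int_0^\infty\phi'=1$, (6) gives a stability bound that does not depend on $\varepsilon$:
$$
\|\phi(y)-s^{(n)}\|_*\le6K\big(\|y-g^{(n)}\|_\infty+h\big)\qquad\text{for all }y\in\mathbb R^p.\tag{8}
$$
In particular, $\|s^{(n)}-s^{(k)}\|_*\le Ch|n-k|$.

Finally, $|\psi(x)|=\log\big((|x|+\sqrt{x^2+\ell^2})/\ell\big)$. For $|x|\le M$, this implies
$$
\Big|\psi(x)-\phi(x)\log\frac1\ell\Big|\le C+\log_+\frac1{\sqrt{x^2+\ell^2}}+\frac{\varepsilon\log(1/\ell)}{x^2+\varepsilon}.
$$
By (6), $\psi^{(n)}=\log(1/\ell)s^{(n)}+O_*(1)$. Since $\|(\mathsf A_\mu s)^{(n)}-s^{(n)}\|_*\le C\kappa$, we also have
$$
(\mathsf A_\mu\psi)^{(n)}=\log(1/\ell)\,s^{(n)}+O_*(1).\tag{9}
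$$

### B.3. Summing over Time

Let $a^{(k)}=(\mathsf A_\mu\psi)^{(k)}$. The recursion for the average reads $\psi^{(k)}-a^{(k)}=(Z_{\mu,k}-1)(a^{(k)}-a^{(k-1)})$. Summation gives the exact identity
$$
\sum_{k=0}^n\big(\psi^{(k)}-a^{(k)}\big)=\sum_{i=1}^n\mu^i\big(a^{(n)}-a^{(i-1)}\big).
$$
By (9), $h$ times the right side equals
$$
h\log\frac1\ell\sum_{i=1}^\infty\mu^i\big(s^{(n)}-s^{(\min\{i-1,n\})}\big)+O_*(\kappa)=h\tau_\mu\log\frac1\ell\,\big(s^{(n)}-s^{(0)}\big)+O_*(\kappa).
$$
The last step uses $h^2\log(1/\ell)\sum_ii\mu^i\le C\kappa^2\log(1/\ell)\le C\kappa$. Subtract the cases $\mu=\rho$ and $\mu=\beta$, and sum (7). This yields
$$
\theta^{(n)}=\theta^{(0)}-h\sum_{k<n}s^{(k)}-\Delta\big(s^{(n)}-s^{(0)}\big)+O_*(\kappa).
$$

Let $\theta(t),g(t),s(t)$ be the values at step $\lfloor t/h\rfloor$, and extend $s$ by constants outside $[0,T]$. Since $\|s(t)-s(t')\|_*\le C(|t-t'|+h)$ and $\Delta^2\le C\kappa$, the last display becomes
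$$
\theta(t)=\theta^{(0)}-\int_0^ts(t'+\Delta)\,dt'+O_*(\kappa).\tag{10}
$$

### B.4. Comparison with the Modified Flow

The vector field in (3) is $C^1$ and its components are bounded by one. So its solution is unique, and both $\tilde\theta$ and $\tilde\theta-\Delta\phi(\nabla E(\tilde\theta))$ stay in $\Theta$ up to time $T$. By Assumption 3.1,
$$
\nabla\widetilde E(\tilde\theta)=\nabla E(\tilde\theta)-\Delta\nabla^2E(\tilde\theta)\,\phi(\nabla E(\tilde\theta))=\nabla E\big(\tilde\theta-\Delta\phi(\nabla E(\tilde\theta))\big)+O_\infty(\kappa).
$$

Put $e(t)=\|\tilde\theta(t)-\theta(t)\|_*$. By (8), $\phi(\nabla E(\tilde\theta(t)))=s(t)+O_*(e(t)+h)$. If $t+\Delta\in[0,T]$, then (10) gives $\theta(t+\Delta)=\theta(t)-\Delta s(t)+O_*(\kappa)$. Together these imply
$$
\nabla\widetilde E(\tilde\theta(t))=g(t+\Delta)+O_\infty(e(t)+\kappa).
$$
Another application of (8) gives
$$
\dot{\tilde\theta}(t)=-s(t+\Delta)+O_*(e(t)+\kappa).
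$$
The remaining times have measure at most $|\Delta|$, and there the same estimate holds with an additional error $O_*(|\Delta|)$. Integrating and comparing with (10), we get $e(t)\le C\kappa+C\int_0^te$. Grönwall's inequality finishes the proof. The argument is unchanged on any shorter horizon. ∎

## C. The Regression Problem: Reduction to an ODE

Rescale $y,\theta,h,\sqrt\varepsilon$ by a common factor so that $\sigma\sqrt N=1$. Then $\Lambda=\kappa p$, and risks must be multiplied by $\sigma^2N$ at the end.

Rotate the sample space so that the signal column is $(\nu,0)$. Here $\nu=\lambda\|\mathbf z\|$, and $\mathbf z$ collects the $N$ values of $z$. The other columns become independent standard Gaussian vectors $(\gamma_j,b_j)\in\mathbb R\times\mathbb R^{N-1}$. The noise becomes an independent vector $(\xi_0,\xi)\sim\mathcal N(0,I/N)$. The residual $(x,w)$ and the gradient are
$$
x=\nu(\theta_0-\theta^*)+\sum_{j\ge1}\gamma_j\theta_j-\xi_0,\qquad w=\sum_{j\ge1}\theta_jb_j-\xi,
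$$
$$
g_0=\nu x,\qquad g_j=\gamma_jx+\langle b_j,w\rangle .
$$
As $\lambda\to\infty$, we have $\theta^*\to0$ and $\nu^2(\theta^*)^3\to\infty$. Almost surely all $\gamma_j\ne0$, so every initial gradient component is nonzero for large $\lambda$.

**Lemma C.1.** *Fix such a $\lambda$. Every sequence $(h,\varepsilon)\to0$ has a subsequence along which $\theta^{(\lfloor t/h\rfloor)}$ converges locally uniformly to a solution of*
$$
\dot\theta_j=-\frac{g_j}{\sqrt{v_j}},\qquad v_j(t)=\frac1{\Omega(t)}\int_0^te^{t'/\kappa}g_j(t')^2\,dt',\qquad \Omega(t)=\kappa(e^{t/\kappa}-1).\tag{11}
$$

*Proof.* While each gradient component stays within a factor two of its initial value, all updates are at most $4$ in absolute value. This therefore persists for a positive time independent of $h$ and $\varepsilon$. Consequently $\mathsf A_\rho g^2$ is bounded below on every bounded time interval.

On such an interval, $\|u^{(n)}\|\le C(1+\max_{k\le n}\|\theta^{(k)}\|)$, so the iterates are bounded and have increments $O(h)$. Thus $\mathsf A_\beta g-g=O(h)$, and $\mathsf A_\rho g^2$ is a Riemann approximation to $v$. The Arzelà–Ascoli theorem gives the claim. ∎

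The limit $\lambda\to\infty$ is described by the following system, for $j\geq1$ and $s\in\mathbb R$:
$$
\frac{d\theta_j}{ds}=-\frac{\kappa f_j}{\sqrt{\gamma_j^2+Q_j}},\qquad \frac{dQ_j}{ds}=f_j^2,\qquad f_j=e^{s/2}\langle b_j,w\rangle,\qquad \theta_j(-\infty)=Q_j(-\infty)=0.\tag{12}
$$
On bounded sets with $Q\ge0$, its Lipschitz constant is $O(e^{s/2})$ as $s\to-\infty$. By Grönwall's inequality, it has at most one solution. In particular, the solution depends on $\gamma$ only through the values $|\gamma_j|$.

**Lemma C.2.** *For each large $\lambda$, take any solution of (11). There are times $t_\lambda\to\infty$ with the following property. In the variable $s=(t-t_\lambda)/\kappa$, the coordinates $\theta_1,\dots,\theta_p$ converge to the solution of (12), uniformly on $[-t_\lambda/\kappa,T]$ for every $T$. Moreover, $x\to0$ uniformly on bounded $s$-intervals.*

*Proof.* Here constants may depend on the Gaussian variables, $\kappa$ and $T$, but not on $\lambda$. Put
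$$
V(t)=\int_0^te^{t'/\kappa}x(t')^2\,dt',\qquad A=\sqrt{V/\Omega},\qquad \hat x=x/A,
$$
so that $\dot\theta_0=-\hat x$. Call an initial time interval *good* if throughout it
$$
\|w\|\le\|\xi\|+1,\qquad A\ge\tfrac12e^{-T/2},\qquad v_j\ge\tfrac14\gamma_j^2A^2\quad(j\ge1).
$$
These inequalities hold strictly at $t=0$ for large $\lambda$. On a good interval, dropping dissipative terms gives, almost everywhere,
$$
|\dot\theta_j|\le2|\hat x|+\frac CA,\qquad \frac{d\|w\|}{dt}\le C|\hat x|,\qquad \frac{d|x|}{dt}\le-\nu|\hat x|+\frac CA.\tag{13}
$$
Whenever $|x|>A$, the average $A$ increases and, for large $\nu$, $|x|$ decreases. Since $|x(0)|=A(0)$, it follows that $|\hat x|\le1$. Integrating the last inequality in (13) gives
$$
\int_0^t|\hat x|\le\frac{|x(0)|}\nu+\frac C\nu\int_0^t\frac{dt'}A.\tag{14}
$$

*The interval $[0,\kappa]$.* On its good part, $|\dot x|\le2\nu$, while $|x(0)|=(1+o(1))\nu\theta^*$. Hence $V(t)\ge c\nu^2(\theta^*)^2\min\{t,\theta^*\}$, and $A^2\ge c\nu^2(\theta^*)^3\to\infty$. Minkowski's inequality gives $|\sqrt{v_j}-|\gamma_j|A|\le C$, so $v_j=(1+o(1))\gamma_j^2A^2$. By (13) and (14), $\|w\|\le\|\xi\|+o(1)$. All three conditions thus remain strict, so $[0,\kappa]$ is good.

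*The interval $[\kappa,t_\lambda+\kappa T]$.* Define $t_\lambda$ by $V(\kappa)=\kappa e^{t_\lambda/\kappa}$, so that $t_\lambda\to\infty$. For $t\ge\kappa$ we have $A\ge e^{-s/2}$. On the good part, (14) therefore gives $\int|\hat x|=o(1)$, and again $\|w\|\le\|\xi\|+o(1)$. Also
$$
\frac{d\log V}{dt}=\frac{e^{t/\kappa}}{\Omega}\,\hat x^2\le C|\hat x|,
$$
so $V=(1+o(1))V(\kappa)$. Since $\Omega v_j$ is nondecreasing, $v_j\ge(1-o(1))\gamma_j^2A^2$. So the whole interval is good.

*The limit.* By (13), the functions $\theta_j$ are uniformly Lipschitz and satisfy $|\theta_j|\le o(1)+Ce^{s/2}$. Take a locally uniformly convergent subsequence. We have $A\to e^{-s/2}$. Because $V-V(\kappa)=o(V(\kappa))$, the term $\gamma_jx$ contributes negligibly to $\Omega v_j$ after time $\kappa$. Hence
$$
\frac{v_j}{A^2}\to\gamma_j^2+\int_{-\infty}^se^{s'}\langle b_j,w\rangle^2\,ds'.
$$
Together with $\int|\hat x|\to0$, this shows that the limit solves (12). Uniqueness gives convergence of the whole family.

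On bounded $s$-intervals, $\int|x|\to0$ and $d|x|/dt\le C$. These two facts imply that $x\to0$ uniformly there. ∎

## D. Proof of Theorem 5.1

In this section $\theta=(\theta_1,\dots,\theta_p)$ solves (12), and all constants are absolute.

### D.1. A Good Event

Define
$$
S_0=\{j:|\gamma_j|>1\},\qquad S_i=\{j:2^{-i}<|\gamma_j|\le2^{1-i}\}\ \ (i\ge1),\qquad J_i=\{j:|\gamma_j|\le2^{-i}\}.
$$
Let $I_{\max}$ be the largest integer with $p2^{-I_{\max}}\ge C_1N$, where $C_1$ is a large constant. The hypothesis $p\ge CN$ ensures $I_{\max}\ge1$.

With probability $1-O(1/N)$, the following bounds hold. First, $\frac12\le\|\xi\|\le2$ and $\|\mathbf z\|^2\ge N/2$. Second, for every $0\le i\le I_{\max}$, every $S\in\{S_i,J_i\}$ and every vector $a$,
$$
|S|\asymp p2^{-i},\qquad \sum_{j\in S}|\langle b_j,a\rangle|\ge c|S|\,\|a\|,\qquad \sum_{j\in S}\langle b_j,a\rangle^2\le C|S|\,\|a\|^2,\tag{15}
$$
$$
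\sum_{j\in S}\langle b_j,\xi\rangle^4\le C|S|,\qquad \sum_{j\in J_i}\log^2\frac{2^{-i}}{|\gamma_j|}\le Cp2^{-i}.\tag{16}
$$

The norm bounds, the cardinalities and (16) follow from Chebyshev's inequality. The failure probabilities $O(2^i/p)$ sum to $O(1/N)$.

For the other bounds, condition on $\gamma$. The last bound in (15) is the usual operator norm bound for a Gaussian matrix. For the middle one, consider
$$
\sup_{\|a\|=1}\Big|\sum_{j\in S}\big(|\langle b_j,a\rangle|-\sqrt{2/\pi}\big)\Big|.
$$
Its mean is $O(\sqrt{N|S|})$ by symmetrization and contraction, and it is $\sqrt{|S|}$-Lipschitz in $(b_j)$. By Gaussian concentration, both bounds fail with probability $O(e^{-c|S|})$ when $C_1$ is large.

We distinguish two cases, using a large constant $\Lambda_0$. In the *short* case, $\Lambda_*\le\Lambda_0$. Enlarging the constant in $p\ge CN$, we may assume that $\Lambda=\Lambda_*$ in this case. In the *long* case, $\Lambda_*>\Lambda_0$, and we put
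$$
I=\min\{\lfloor\log_2(\Lambda\log\Lambda)\rfloor,\ I_{\max}\},\qquad \delta=\frac1{\Lambda I}.
$$
Then, with constants independent of $\Lambda_0$,
$$
2^I\asymp\Lambda_*\log\Lambda_*,\qquad I\asymp\log\Lambda_*,\qquad 2^I\delta\asymp\Lambda_*/\Lambda\le1.\tag{17}
$$

### D.2. Decay of the Residual

**Lemma D.1.** *The norm $\|w(s)\|$ is strictly decreasing while positive, and*
$$
\|w(s)\|\le2\exp(-ce^{s/2}/\delta).
$$
*Here $\delta$ is as above in the long case, and $\delta=e^{C/\Lambda}$ in the short case.*

*Proof.* Let $\hat w=e^{s/2}w$ and $q(s)^2=\int_{-\infty}^s\|\hat w\|^2$. For $1\le i\le I_{\max}$, (15) gives $\sum_{S_i}Q_j\le C|S_i|q^2$. By Cauchy–Schwarz,
$$
\sum_{j\in S_i}\frac{\langle b_j,w\rangle^2}{\sqrt{\gamma_j^2+Q_j}}\ge\frac{\big(\sum_{S_i}|\langle b_j,w\rangle|\big)^2}{\sum_{S_i}\sqrt{\gamma_j^2+Q_j}}\ge\frac{cp\|w\|^2}{1+2^iq}.
$$
Therefore
$$
-\frac{d}{ds}\log\|w\|\ge c\Lambda e^{s/2}D(q),\qquad D(q):=\sum_{i=1}^{I_{\max}}\frac1{1+2^iq}.\tag{18}
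$$

*Long case.* Since $q$ is nondecreasing, (18) gives $\|w(s')\|\le2\exp(-c\Lambda D(q(s))e^{s'/2})$ for $s'\le s$. Substituting this into the definition of $q(s)$ gives $qD(q)\le C/\Lambda$.

The function $q\mapsto qD(q)$ is increasing. At $q=2^{-I/2}$ it is at least $cI2^{-I/2}$, which exceeds $C/\Lambda$ when $\Lambda_0$ is large. So $q\le2^{-I/2}$ at all times, and $D(q)\ge cI$. Integrating (18) proves the bound.

*Short case.* Since $\|w\|$ is nonincreasing, $\|\hat w\|\le q$. Using only $i=1$ in (18),
$$
\frac d{ds}\log(1+q)=\frac{\|\hat w\|^2}{2q(1+q)}\le\frac{\|\hat w\|}{1+q}\le-\frac C\Lambda\,\frac{d\|w\|}{ds}.
$$
Thus $1+q\le e^{C/\Lambda}$. Integrating (18) and enlarging $C$ proves the bound. ∎

### D.3. The Upper Bound

Put $s_*=2\log\delta$. Lemma D.1 implies $\|\hat w(s)\|\le C\delta e^{-|s-s_*|/2}$. Define
$$
Y_j^2=\delta^{-2}\int_{\mathbb R}e^{|s-s_*|/2}f_j^2\,ds,\qquad \chi_j=\frac{\delta Y_j}{|\gamma_j|}.
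$$
By (15), for each of the sets considered there,
$$
\sum_{j\in S}Y_j^2\le C|S|,\qquad \sum_{j\in S_i}\chi_j^2\le C|S_i|(2^i\delta)^2.\tag{19}
$$
Moreover, $Q_j\le\gamma_j^2\chi_j^2$ at all times. For $l\ge0$, Cauchy–Schwarz gives
$$
\int_{|s-s_*|>l}\frac{|f_j|}{|\gamma_j|}\le2\chi_je^{-l/4},\qquad \int_{|s-s_*|\le l}\frac{|f_j|}{\sqrt{\gamma_j^2+Q_j}}\le\sqrt{2l\log(1+\chi_j^2)}.\tag{20}
$$
The second bound uses that $f_j^2/(\gamma_j^2+Q_j)$ is the derivative of $\log(\gamma_j^2+Q_j)$. Taking $l=4\log(1+\chi_j)$, we obtain, at all times,
$$
|\theta_j|\le6\kappa\log(1+\chi_j).\tag{21}
$$

In the short case, $\log(1+\chi_j)\le C/\Lambda+Y_j+\log_+(1/|\gamma_j|)$. Summing over $S_0\cup J_0$ with (16) and (19) gives
$$
\|\theta\|^2\le C\kappa^2p\,(1+\Lambda^{-2})\le C/p.
$$

In the long case with $\Lambda=\Lambda_*$, we have $\delta\asymp2^{-I}$. On $S_0,\dots,S_I$, use $\log(1+\chi_j)\le\chi_j$. On $J_I$, use $\log(1+\chi_j)\le C+Y_j+\log(2^{-I}/|\gamma_j|)$. Then (16), (19) and (21) give
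$$
\|\theta\|^2\le C\kappa^2p\Big(\delta^2\sum_{i\le I}2^i+2^{-I}\Big)\le C\kappa^2p\,\delta\le\frac{C\Lambda}{p\log\Lambda}.
$$

### D.4. The Lower Bound

Let $s_\alpha$ be the unique time at which $\|w\|=\alpha$, and evaluate $\theta$ there. Then
$$
\sum_j\theta_j\langle b_j,\xi\rangle=\|\xi\|^2+\langle w,\xi\rangle\ge\tfrac18.\tag{22}
$$
By (15) and Cauchy–Schwarz, $\|\theta\|^2\ge c/p$. This settles the short case.

Consider the long case. If $J_I$ contributes at least $1/16$ to (22), then $\|\theta\|^2\ge c/|J_I|\ge c2^I/p$, which is more than we need. So assume that $S_0,\dots,S_I$ contribute at least $1/16$.

Put $U=\int_{-\infty}^{s_\alpha}\hat w\,ds$. Replacing $\sqrt{\gamma_j^2+Q_j}$ by $|\gamma_j|$ in (12), and using (20) with $l=0$, gives
$$
\theta_j=-\kappa\frac{\langle b_j,U\rangle}{|\gamma_j|}+e_j,\qquad |e_j|\le2\kappa\chi_j\min\{1,\chi_j^2\}\le2\kappa\chi_j^{3/2}.
$$
Hölder's inequality with exponents $4$ and $4/3$, together with (16) and (19), gives
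$$
\sum_{j\in S_i}\big(1+|\langle b_j,\xi\rangle|\big)|e_j|\le C\kappa|S_i|(2^i\delta)^{3/2}\le C\Lambda\delta\,(2^i\delta)^{1/2}.\tag{23}
$$
By (17), these errors sum over $i\le I$ to at most $C\Lambda\delta=C/I$. By (15), the main terms in each $S_i$ contribute at most $C\Lambda\|U\|$ to (22). Hence
$$
\tfrac1{16}\le C\Lambda I\,\|U\|+C/I.
$$
For large $\Lambda_0$, this forces $\|U\|\ge c\delta$.

Now (15) and (23) give, for $1\le i\le I$,
$$
\sum_{j\in S_i}|\theta_j|\ge\kappa|S_i|\big(c\,2^i\delta-C(2^i\delta)^{3/2}\big).
$$
Choose $i=I-i_0$, with a constant $i_0$ large enough that the second term is at most half the first. This is possible by (17), and $i\ge1$ when $\Lambda_0$ is large. Then
$$
\|\theta\|^2\ge\frac1{|S_i|}\Big(\sum_{j\in S_i}|\theta_j|\Big)^2\ge c\kappa^2p\,2^I\delta^2=\frac{c\,2^I}{pI^2}\ge\frac{c\,\Lambda_*}{p\log\Lambda_*}.
$$

### D.5. Returning to Adam

By Lemma D.1, the limiting residual norm crosses the level $\alpha$ strictly, at $s_\alpha$. Lemma C.2 shows that, for any fixed $\eta>0$ and large $\lambda$, every solution of (11) has residual norm bounded away from $\alpha$ from above for $s\le s_\alpha-\eta$, and below $\alpha$ at $s_\alpha+\eta$. Lemma C.1 transfers this to Adam.

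Hence the nuisance coordinates of $\hat\theta$ converge to $\theta=\theta(s_\alpha)$ in the iterated limit, and $x\to0$ at the stopping time. The definition of $x$ then gives
$$
\mathcal R_\infty=\|\theta\|^2+\frac{(\xi_0-\langle\gamma,\theta\rangle)^2}{\|\mathbf z\|^2}.\tag{24}
$$
The lower bound of the theorem follows from Appendix D.4.

For the upper bound, let $p\le N^2/\log N$. With probability $1-O(1/N)$, we have $\xi_0^2\le2N^{-1}\log N$ and $\max_j\gamma_j^2\le6\log N$. The vector $\theta$ is a function of $(|\gamma_j|,b_j)_j$ and $\xi$, and the signs of the $\gamma_j$ are independent of these. Hoeffding's inequality therefore gives $\langle\gamma,\theta\rangle^2\le N\|\theta\|^2$ with probability $1-O(1/N)$.

So $\mathcal R_\infty\le C(\|\theta\|^2+1/p)$. Applying Appendix D.3 and multiplying by $\sigma^2N$ completes the proof. ∎

Finally, we justify the comparison in Remark 5.2. As $\lambda\to\infty$, the nuisance coordinates of the minimum-norm interpolator converge to the minimum-norm solution of $\sum_j\theta_jb_j=\xi$. That solution is independent of $\gamma$, and $\|\theta\|^2\asymp1/p$ by (15). Formula (24) and the preceding argument give a risk of order $\sigma^2N/p$.
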